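\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\net}{\mathcal{N}}
\DeclareMathOperator{\ecc}{ecc}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Worst-Case Growth Rate of the Number of Edit Distance Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edit distance between a string $x$ of length $n$ and a string $y$ can be computed by scanning $y$ and updating a column of $n+1$ integers. Adjacent entries differ by at most one, so at most $3^n$ columns, up to an additive constant, arise for a given $x$. This estimate underlies the analysis of Ukkonen's automaton for approximate string matching, and of the algorithm of Bilardi and Schimd for the expected edit distance.

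This paper shows that, in the worst case over strings and alphabets, the base of the exponential is $3^{2/3}\approx 2.08$. Every $x$ has at most $3^{2n/3}\exp(\bigO(n^{2/3}\log n))$ columns. Conversely, for every large alphabet size $k$ and all sufficiently large $n$, some $k$-ary string has at least $3^{(2/3-\epsilon_k)n}$ columns, where $\epsilon_k\to0$ as $k\to\infty$. Both bounds also hold for approximate matching.

Hence, for each fixed $k\geq3$, the algorithm of Bilardi and Schimd is exponentially faster than its published bound. The new base is the smallest one valid for that algorithm on all strings and alphabets.
\end{abstract}

\section{Introduction}
The \emph{edit distance} $d_E(x,y)$ is the least number of insertions, deletions, and substitutions that turn $x$ into $y$. The usual algorithm fills a matrix with one column for each prefix of $y$. When one string $x$ is compared with many others, different prefixes may produce the same column, and all further work on them can be shared. The benefit depends on how many distinct columns there are.

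Bilardi and Schimd \cite{BS22} use this idea to compute the \emph{eccentricity} $\ecc(x)$, the expected distance from $x$ to a uniformly random $k$-ary string of the same length $n$. Averaging over $x$ gives the expected distance $e_k(n)$ between two random strings. Their \emph{Coalesced Dynamic Programming} (CDP) algorithm keeps each distinct column once, with its multiplicity. Since consecutive entries of a column differ by $-1$, $0$, or $1$, they obtain the time bound $\bigO(n^2k\min(3^n,k^n))$ for $\ecc(x)$.

We determine how far the factor $3^n$ can be improved. The largest number of columns of a string of length $n$, over all alphabets, is
\[
3^{2n/3+o(n)}.
\]
Thus three consecutive entries of a column can carry, on average, two ternary digits of information about $y$, and asymptotically no more.

\paragraph*{Related work}
The representation of a column by its differences was exploited by Masek and Paterson \cite{MP80}. Ukkonen \cite{Ukk85} took the columns of the approximate matching recurrence as the states of an automaton, and bounded their number by $3^n$. Better estimates are available when entries above a small error threshold are disregarded; see \cite{Ukk85} and the survey \cite{Nav01}. Automata of this kind were applied to expected distances in \cite{COH17} and \cite{BS22}. Without a threshold, we know of no earlier bound with base below $3$ that holds for all strings. Rosenfeld \cite{Ros24} has improved the numerical upper bounds of \cite{BS22} on $\lim e_k(n)/n$, by a method that does not compute $e_k(n)$. Our results concern exact computation, and do not change those numerical bounds.

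The upper bound uses three known tools. The first is the description of string comparison by comparator networks and their permutations, due to Krusche and Tiskin \cite{KT09}; our use of two wires per symbol corresponds to Tiskin's blow-up reduction from edit distance to longest common subsequence \cite{Tis07}. The second is Floyd's observation on networks of adjacent comparators \cite[Section 5.3.4]{Knu98}. The third is the method of Kleitman and Winston \cite{KW82} for counting independent sets. We prove what we need from each. The constant comes from the inequality $z\leq3^{z/3}$ for positive integers, familiar from \cite{MM65}.

\begin{table}[t]
\centering
\caption{Base of the exponential in $n$, for a fixed alphabet size $k\geq3$. The first three rows refer to the worst string $x$. The lower bounds hold for large $k$, with $\epsilon_k\to0$.}
\label{tab:summary}
\vspace*{3mm}
\begin{tabular}{lccc}
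\hline
 & Previous & \multicolumn{2}{c}{This work}\\
Quantity & upper bound & upper bound & lower bound\\
\hline
\\[-3mm]
Distance columns & $3$ & $3^{2/3}$ & $3^{2/3-\epsilon_k}$\\
Matching columns & $3$ & $3^{2/3}$ & $3^{2/3-\epsilon_k}$\\
CDP time for $\ecc(x)$ & $3$ & $3^{2/3}$ & $3^{2/3-\epsilon_k}$\\
CDP time for $e_k(n)$ & $3k$ & $3^{2/3}k$ & --\\
\hline
\end{tabular}
\end{table}

\paragraph*{Paper contributions and organization}
Section~\ref{sec:prelim} defines the two kinds of columns and collects their elementary properties.

Section~\ref{sec:upper} proves the upper bound (Theorem~\ref{thm:upper}), for every alphabet and with no restriction on the length of $y$. We describe a column by revealing $y$ backward. As long as many more than $3^{2n/3}$ candidates remain, the next symbol can be predicted, and only $\bigO(n^{2/3})$ predictions can fail.

Section~\ref{sec:lower} proves the lower bound for large alphabets (Theorem~\ref{thm:lower}). We construct a string whose column behaves as a shift register, with two ternary digits per three entries, and show how $y$ can write into it.

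Section~\ref{sec:appl} applies these results to the CDP algorithm and to minimal automata; Table~\ref{tab:summary} gives a summary. Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}
In this section, we define the quantities to be estimated and rewrite the dynamic programming recurrence in terms of differences.

\subsection{Notation and definitions}
Let $\Sigma_k$ be an alphabet of size $k$, and fix $x=x[1]\ldots x[n]\in\Sigma_k^n$. We write $x[h..i]$ for $x[h]\ldots x[i]$, which is empty if $h>i$.

\begin{definition}
A \emph{column} is an integer vector $\bc[0..n]$ whose consecutive entries differ by at most $1$. Its \emph{profile} is $(t_1,\ldots,t_n)\in\{0,1,2\}^n$, where
\[
t_i=1-(\bc[i]-\bc[i-1]).
\]
The \emph{distance column} $\bd_y$ and the \emph{matching column} $\bmm_y$ of a string $y$ are given by
\[
\bd_y[i]=d_E(x[1..i],y),\qquad
\bmm_y[i]=\min_{w\text{ suffix of }y}d_E(x[1..i],w),
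\]
where the empty suffix is allowed.
\end{definition}

Let $N(x)$ and $\widehat N(x)$ be the numbers of distinct profiles of distance columns and of matching columns, as $y$ ranges over strings of all lengths. Let $N_j(x)$ be the number of distinct distance columns with $|y|=j$. Since $\bd_y[0]=|y|$, we have $N_j(x)\leq N(x)$. Since $\bmm_y[0]=0$, a matching column is determined by its profile.

\subsection{Updating a column}
\emph{Reading} a symbol $a$ transforms $\bc$ into the column $\bc'$ given by
\begin{equation}\label{eq:rec}
\bc'[0]=\bc[0]+1,\qquad
\bc'[i]=\min\bigl(\bc[i-1]+\xi_i,\ \bc[i]+1,\ \bc'[i-1]+1\bigr),
\end{equation}
where $\xi_i=0$ if $x[i]=a$ and $\xi_i=1$ otherwise. Let $\bc\cdot w$ be the result of reading the string $w$. The usual interpretation of (\ref{eq:rec}) by shortest paths gives
\begin{gather}
(\bc\cdot w)[i]=\min_{0\leq h\leq i}\bigl(\bc[h]+d_E(x[h+1..i],w)\bigr),\label{eq:paths}\\
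\bd_{yw}=\bd_y\cdot w,\qquad \bmm_{yw}=\min(\bmm_y\cdot w,\ \bmm_w),\label{eq:split}
\end{gather}
where the last minimum is taken entrywise.

Call $\kappa_i=1+\bc'[i]-\bc[i]$ the \emph{carry} out of position $i$. Setting $\delta_i=\bc'[i]-\bc[i-1]$, we can rewrite (\ref{eq:rec}) as $\kappa_0=2$ and
\begin{equation}\label{eq:carry}
\delta_i=\min(\xi_i,\ \kappa_{i-1},\ 2-t_i),\qquad
t_i'=\kappa_{i-1}-\delta_i,\qquad \kappa_i=t_i+\delta_i.
\end{equation}
By induction, all carries lie in $\{0,1,2\}$.

\begin{lemma}\label{lem:basic}
Let $L=n(n+1)$.
\begin{enumerate}
\item[(i)] Each profile counted by $N(x)$ or $\widehat N(x)$ is produced by some $y$ with $|y|\leq L$.
\item[(ii)] Fix $y$. For each suffix $w$ of $y$, the indices $i$ with $\bmm_y[i]=\bmm_w[i]$ form an interval $\{0,\ldots,\iota(w)\}$, and $\iota(w)$ is nondecreasing in $|w|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The integer $\bd_y[i]-|y|$ lies in $[-i,i]$ and cannot increase when a symbol is appended to $y$. In a shortest string producing a given distance profile, each symbol changes the profile, and so decreases one of these integers. Its length is therefore at most $\sum_i2i=L$. A matching column depends only on the last $2n\leq L$ symbols of $y$, because longer suffixes cost more than the empty one.

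(ii) The entry $\bmm_y[i]$ is the distance from the set of vertices $(0,j)$ to the vertex $(i,|y|)$ in the planar alignment grid. It equals $\bmm_w[i]$ exactly when some shortest path starts at $j\geq|y|-|w|$. Suppose that such a path exists for $i'>i$, and that a shortest path for $i$ starts at $j<|y|-|w|$. By planarity, the two paths share a vertex. Their initial parts have equal cost, and exchanging them proves equality at $i$. Equality at $0$ is clear. Finally, the condition on $j$ becomes weaker as $|w|$ grows.
\end{proof}

\section{Upper bound to the number of columns}\label{sec:upper}
In this section, we represent the reading of a string by a comparator network. The network imposes order relations on the bits of the resulting profile. We then use these relations to give each profile a short description.

\subsection{Networks and crossings}
Consider wires numbered $1,2,\ldots$, each holding a bit. The \emph{comparator} $[p]$ places the minimum of the bits on wires $p,p+1$ on wire $p$, and their maximum on wire $p+1$. A \emph{network} is a finite sequence of comparators.

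\begin{definition}
Put the \emph{label} $u$ on output wire $u$, for every $u$, and traverse the network backward. At each comparator $[p]$, place the larger of its two labels on wire $p$ and the smaller on wire $p+1$. The wire $\pi(u)$ on which label $u$ finally arrives is its \emph{origin}. Two labels $u<v$ \emph{cross} if $\pi(u)>\pi(v)$.
\end{definition}

A step of the backward traversal either creates one crossing or changes nothing. Hence labels that cross still do so after comparators are added at the beginning of the network.

\begin{lemma}\label{lem:order}
Let $f$ be the output of a network on some input.
\begin{enumerate}
\item[(i)] If $u<v$ cross, then $f_u\leq f_v$.
\item[(ii)] If the first $b$ input bits are $1$, then $f_u=1$ whenever $\pi(u)\leq b$.
\end{enumerate}
\end{lemma}
\begin{proof}
View a permutation as the sequence $\pi(1),\pi(2),\ldots$. Let $\mathsf V_p$ exchange the values $p,p+1$ if they occur in increasing order. Let $\mathsf P_q$ exchange the entries in positions $q,q+1$ if they are in increasing order. These operations commute. Indeed, if $\{\pi(q),\pi(q+1)\}=\{p,p+1\}$, both just put this pair in decreasing order; otherwise neither affects the condition tested by the other. Also, $\mathsf V_q$ and $\mathsf P_q$ agree on the identity.

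The network $[p_1],\ldots,[p_r]$ has $\pi=\mathsf V_{p_1}\cdots\mathsf V_{p_r}\mathrm{id}$. It follows that appending $[q]$ at its end replaces $\pi$ with $\mathsf P_q\pi$.

Both claims hold for the empty network, and we show that they survive appending $[q]$. If $\pi(q)>\pi(q+1)$, then $f_q\leq f_{q+1}$ and nothing changes. Otherwise the two origins are exchanged, and the new bits are $f'_q=\min(f_q,f_{q+1})$ and $f'_{q+1}=\max(f_q,f_{q+1})$. This settles the pair $q,q+1$. A label $u<q$ that now crosses $q$ previously crossed both $q$ and $q+1$, so $f_u\leq f'_q$. One that now crosses $q+1$ previously crossed $q$, so $f_u\leq f'_{q+1}$. Labels greater than $q+1$ are treated symmetrically, which proves (i). For (ii), if the smaller of the two origins is at most $b$, then $f_q=1$ and so $f'_{q+1}=1$. If the larger is at most $b$, both bits are $1$.
\end{proof}

\subsection{The network of a string}
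Take $2(n+L)$ wires, and call wires $2r-1,2r$ the \emph{bin} $r$. A bin represents $0$, $1$, or $2$ by the bits $00$, $01$, or $11$. A \emph{tidying} is the sequence of comparators $[1],[3],[5],\ldots$, which sorts every bin.

We define a network $\net(w)$ for each string $w$ of length at most $L$. For the empty string, it is a tidying. If $|w|=s<L$, the network $\net(aw)$ is as follows:
\begin{itemize}
\item for $i=1,\ldots,n$, if $x[i]\neq a$, perform a tidying and then $[2(s+i)]$;
\item then perform $\net(w)$.
\end{itemize}
Each of these networks begins with a tidying, and each comparator between two bins is both preceded and followed by one. Let $\pi_w$ denote the origins in $\net(w)$. No comparator of $\net(w)$ joins bin $s+n$ to the next, so
\begin{equation}\label{eq:range}
\pi_w(u)\leq 2(s+n)\qquad\text{for }u\leq2n,\ s=|w|.
\end{equation}

\begin{lemma}\label{lem:simulate}
Let $|w|=s$. If, in the input of $\net(w)$, bins $1,\ldots,s$ hold $2$ and bins $s+1,\ldots,s+n$ hold the profile of $\bc$, then output bins $1,\ldots,n$ hold the profile of $\bc\cdot w$.
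\end{lemma}
\begin{proof}
If consecutive bins hold $\kappa$ and $t$, the comparator between them moves one unit from the first to the second exactly when $\kappa\geq1$ and $t\leq1$. This is (\ref{eq:carry}) for $\xi_i=1$; leaving the bins unchanged is (\ref{eq:carry}) for $\xi_i=0$. Thus, when bin $s+1$ holds $\kappa_0=2$ and the next $n$ bins hold the profile of $\bc$, the first part of $\net(aw)$ leaves the profile of $\bc\cdot a$ in bins $s+1,\ldots,s+n$, up to a tidying. It does not change earlier bins. The claim follows by induction on the length.
\end{proof}

The next lemma is what allows us to predict symbols. For $|w|=s$, call a pair of labels $u<v\leq2n$ \emph{open} if $\pi_w(u)>2s$ and $\pi_w(v)=\pi_w(u)+1$.

\begin{lemma}\label{lem:open}
If $u<v$ is an open pair, then $\pi_w(u)=2(s+i)$ for some $1\leq i<n$. If $s<L$, then $u$ and $v$ cross in $\net(aw)$ for every $a\neq x[i]$.
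\end{lemma}
\begin{proof}
After the backward traversal of a tidying, the labels in each bin are in decreasing order. Hence $u$ and $v$ lie in different bins: $u$ is the smaller label of some bin $s+i$, and $v$ is the larger label of bin $s+i+1$. The range of $i$ follows from $\pi_w(u)>2s$ and (\ref{eq:range}).

Continue backward through $\net(aw)$, with $a\neq x[i]$. The comparators $[2(s+i')]$ with $i'>i$ are met first. None touches bin $s+i$. At most one touches bin $s+i+1$, and only on the wire holding its smaller label. Therefore, when $[2(s+i)]$ is reached, $v$ is still in its bin, and $u$ is compared with a label at least $v$. This moves $u$ to bin $s+i+1$, and leaves $v$ in bin $s+i$ or $s+i+1$. In either case, $v$ is on a lower wire than $u$ after the next tidying.
\end{proof}

We call $x[i]$ the \emph{key} of the open pair. By the parity of the origins, each label belongs to at most one open pair.

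\subsection{A short description of a column}
\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every string $x$ of length $n\geq2$ over any finite alphabet,
\[
\max\bigl(N(x),\widehat N(x)\bigr)\leq 3^{2n/3}\exp\bigl(Cn^{2/3}\ln n\bigr).
\]
\end{theorem}
\begin{proof}
All symbols absent from $x$ act in the same way, so we may assume $k\leq n+1$. Consider $\bd_y$ or $\bmm_y$, with $|y|\leq L$, and let $f\in\{0,1\}^{2n}$ be its profile written in bins. For $0\leq s\leq|y|$, let $w_s$ be the suffix of $y$ of length $s$, and put $\pi_s=\pi_{w_s}$.

\emph{Reduction to a set of labels.}
For a distance column, let $U_s=\{1,\ldots,2n\}$. For a matching column, let $U_s=\{u:2\iota(w_s)+2<u\leq2n\}$, with $\iota$ as in Lemma~\ref{lem:basic}. By (\ref{eq:split}) and Lemma~\ref{lem:simulate}, $f$ agrees on $U_s$ with an output of $\net(w_s)$ whose first $2s$ input bits are $1$. Define
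\[
A_s=\{u\in U_s: f_u=0,\text{ and no }v\in(u,2n]\text{ with }f_v=0\text{ crosses }u\text{ in }\net(w_s)\}.
\]
These sets have three properties.
\begin{enumerate}
\item[(a)] $A_{s+1}\subseteq A_s$, since $U_{s+1}\subseteq U_s$ and crossings persist.
\item[(b)] No two members of $A_s$ cross. By Lemma~\ref{lem:order}(ii), each has $\pi_s(u)>2s$.
\item[(c)] For $u\in U_s$, we have $f_u=0$ if and only if $u$ belongs to $A_s$ or crosses a larger member of $A_s$.
\end{enumerate}
The ``if'' part of (c) follows from Lemma~\ref{lem:order}(i). For the converse, take the largest $v\in[u,2n]$ that has $f_v=0$ and equals or crosses $u$. A larger label crossing $v$ would also cross $u$, so $v\in A_s$.

By (c), the pair $(w_s,A_s)$ determines a distance profile. It determines a matching profile once we also know $\iota=\iota(w_s)$ and, if $\iota<n$, the entry $t_{\iota+1}$, since the first $\iota$ entries are those of $\bmm_{w_s}$. In both cases, a pair $(w_s,A_s)$ corresponds to at most $3(n+1)$ profiles.

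\emph{The encoding procedure.}
Let $\Delta=\lceil n^{1/3}\rceil$. Start with $W=\{1,\ldots,2n\}$ and $F=\emptyset$. In stage $s=0,1,\ldots$, perform the following steps, with crossings and open pairs taken in $\net(w_s)$.
\begin{enumerate}
\item Delete from $W$ all labels with $\pi_s(u)\leq2s$.
\item While some $u\in W$ crosses at least $\Delta$ members of $W$, take the least such $u$ and record whether $u\in A_s$. If not, delete $u$. If so, move $u$ from $W$ to $F$, and delete from $W$ all labels crossing it.
\item Stop if $s=|y|$ or if $W$ contains fewer than $\Delta^2$ open pairs.
\item Predict that the symbol preceding $w_s$ in $y$ is the most frequent key among the open pairs in $W$, with ties broken by a fixed rule. If this is wrong, record $s$ and the correct symbol.
\end{enumerate}
By (a) and (b), the inclusion $A_s\subseteq W\cup F$ is maintained throughout. From $x$, the records, and the final value of $s$, one can replay the procedure and recover $w_s$, $W$, and $F$.

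\emph{The records are short.}
Step 2 records at most $2n$ answers in all. Each positive answer removes more than $\Delta$ labels from $W$, so $|F|\leq2n/\Delta$. The answers are specified by the positions of the positive ones, which gives at most $(2n+1)^{2n/\Delta}$ possibilities.

Say that an open pair in $W$ is \emph{closed} in Step 4 if its key differs from the correct symbol. By Lemma~\ref{lem:open}, its labels cross in all later stages, so no pair is closed twice. Charge each closed pair to the member that leaves $W$ first, choosing arbitrarily if they leave together or never leave. Consider a label $u$ and the last execution of Step 4 with $u\in W$. At that moment, all its partners in pairs charged to it are in $W$, and all but at most one already cross it. By Step 2, at most $\Delta$ pairs are charged to $u$. Thus at most $2n\Delta$ pairs are ever closed.

When a prediction is wrong, the correct symbol is the key of at most half of the open pairs in $W$, so at least $\Delta^2/2$ pairs are closed. Hence there are at most $4n/\Delta$ wrong predictions. They can be recorded in at most $((n+1)L+1)^{4n/\Delta}$ ways.

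\emph{Few candidates remain.}
One further bit tells whether the procedure stopped with $s=|y|$, in which case $y=w_s$ is known. Otherwise, $W$ contains fewer than $\Delta^2$ open pairs. List $W$ by increasing origin, and split the list into maximal runs with consecutive origins and decreasing labels. Let the runs have sizes $b_1,\ldots,b_r$. Two successive runs are separated either by an origin not used by $W$ or by an open pair. All origins of $W$ lie in $(2s,2s+2n]$, by Step 1 and (\ref{eq:range}). Therefore
\[
\sum_{h=1}^r(b_h+1)\leq2n+\Delta^2.
\]
Any two labels in a run cross, so $A_s$ contains at most one from each run. As $z\leq3^{z/3}$ for every positive integer $z$, the number of possibilities for $A_s\cap W$ is at most
\[
\prod_{h=1}^r(b_h+1)\leq3^{(2n+\Delta^2)/3}.
\]
There are at most $2^{2n/\Delta}$ possibilities for $A_s\cap F$.

Altogether, the number of profiles of either kind is at most
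\[
6(n+1)(L+1)\,(4n+2)^{2n/\Delta}\,\bigl((n+1)L+1\bigr)^{4n/\Delta}\,3^{(2n+\Delta^2)/3}.
\]
Substituting $L=n(n+1)$ and $\Delta=\lceil n^{1/3}\rceil$ completes the proof.
\end{proof}

\section{Lower bound to the number of columns}\label{sec:lower}
In this section, we show that the exponent $2n/3$ is approached over large alphabets. We first turn a column into a register of ternary digits. We then arrange for a string $y$ of length at most $n$ to write into it, so that the construction applies to the columns actually generated by the CDP algorithm.

\subsection{A ternary shift register}
Let $m$ be even, and suppose that $x$ begins with the $m/2$ triples
\begin{equation}\label{eq:x}
(\mathtt a\,z_1\,\mathtt a)(\mathtt a\,z_3\,\mathtt a)\cdots(\mathtt a\,z_{m-1}\,\mathtt a),\qquad z_\rho\neq\mathtt a.
\end{equation}
We call each odd index $\rho<m$ a \emph{gate}, and $z_\rho$ its symbol. The rest of $x$ has no effect on the column entries with index at most $3m/2$.

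\begin{definition}
A column \emph{stores} $(e_1,\ldots,e_m)\in\{0,1,2\}^m$ if, for $q=1,\ldots,m/2$, the $q$-th triple of its profile has the form
\[
(e_{2q-1},\ v',\ 1+v''),\qquad v',v''\in\{0,1\},\quad v'+v''=e_{2q}.
\]
A \emph{round} with symbol $z\neq\mathtt a$ consists in reading $z\mathtt a$. The gates with $z_\rho=z$ are said to \emph{fire} in this round.
\end{definition}

A profile determines the stored sequence, if there is one.

\begin{lemma}\label{lem:register}
Suppose that $\bc$ stores $e$, and consider a round with symbol $z$. Obtain $e'$ from $e$ by adding $1$ to $e_\rho$ and subtracting $1$ from $e_{\rho+1}$, for each gate $\rho$ that fires. If $e'\in\{0,1,2\}^m$, then $\bc\cdot z\mathtt a$ stores $(2,e'_1,\ldots,e'_{m-1})$.
\end{lemma}
\begin{proof}
Consider a triple $(u,v',1+v'')$ of the profile. Put $v=v'+v''$, $u^-=\lfloor u/2\rfloor$, and $u^+=\lceil u/2\rceil$. Let $\phi=1$ if its gate fires and $\phi=0$ otherwise. By assumption, $u+\phi\leq2$ and $v-\phi\geq0$.

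We first read $z$. If the carry entering the triple is $2$, then (\ref{eq:carry}) gives
\[
\begin{array}{l|ccc}
\text{old entry} & u & v' & 1+v''\\
\hline
\delta & 1-u^- & 1-\phi & 1-v''\\
\text{new entry} & 1+u^- & u^++\phi & v-\phi\\
\text{outgoing carry} & 1+u^+ & v'+1-\phi & 2
\end{array}
\]
The last value of $\delta$ uses $v'+1-\phi\geq1-v''$, that is, $v\geq\phi$. Since $\kappa_0=2$, this calculation applies to every triple in turn.

We now read $\mathtt a$. The first and third positions of each triple are matches, where $\delta=0$. The carry leaving the triple is thus $v-\phi$, and it becomes the first entry of the next triple. The first entry of the first triple becomes $\kappa_0=2$. At the middle position, a mismatch, the incoming carry is $1+u^-$ and the entry is $u^++\phi$. If $u^++\phi\leq1$, then $\delta=1$, and the last two entries of the triple become $(u^-,1+u^++\phi)$. Otherwise $u=\phi=1$ and $\delta=0$, and they become $(1,2)$. In both cases they store $u+\phi$.
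\end{proof}

Thus each round moves all digits one place to the right, after each firing gate has transferred a unit between two neighboring digits.

\subsection{Writing blocks of digits}\label{sec:write}
A round fires all gates with a given symbol. We use this to write a long block of digits in comparatively few rounds.

\paragraph*{Shapes and strokes}
Fix an even integer $D\geq2$, and let $B=D^2$. A \emph{shape} is a sequence $h_0,\ldots,h_B$ of nonnegative integers with $|h_p-h_{p-1}|\leq1$, and with $h_p=0$ whenever $D$ divides $p$. Its entries are at most $D/2$. Enumerate the shapes as $h^0,\ldots,h^{\tau-1}$.

Zero is the most frequent sum of a sequence in $\{-1,0,1\}^D$, and each sequence with sum zero has a cyclic shift with nonnegative partial sums. Hence
\begin{equation}\label{eq:tau}
\left(\frac{3^D}{D(2D+1)}\right)^{D}\leq\tau\leq3^B.
\end{equation}

Consider a block of $B$ digits, all equal to $1$. For $0\leq r<D$, \emph{stroke} $r$ of the shape $h$ transfers a unit from digit $p+1$ to digit $p$, for each $p$ in
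\[
J_r(h)=\{p:\ 0<p<B,\ \ p+r\text{ is odd},\ \ h_p>\lfloor r/2\rfloor\}.
\]
Apply the strokes in order. If $g_p$ transfers have been made at $p$, digit $p$ equals $1+g_p-g_{p-1}$. After $2i$ strokes, $g_p=\min(h_p,i)$. The next two strokes raise $g_p$ from $i$ to $i+1$ only where $h_p>i$, and the neighboring counts there are $i$ or $i+1$. So the digits remain in $\{0,1,2\}$ throughout. After all $D$ strokes, they equal $1+h_p-h_{p-1}$, and they determine $h$.

\paragraph*{The string}
Let $G=\lfloor\tau/2\rfloor$, let $\Lambda$ be a positive multiple of $G$, and set
\[
T=(\Lambda+D\tau+2)B,\qquad m=(D+3)T,\qquad S_\sigma=(\sigma+3)T\quad(0\leq\sigma<D).
\]
The alphabet consists of $\mathtt a,\mathtt b,\mathtt c$ and a \emph{control symbol} $\langle\sigma,r,\theta\rangle$ for each $0\leq\sigma,r<D$ and $0\leq\theta<\tau$. Its size, $D^2\tau+3$, does not depend on $\Lambda$. Define the offsets
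\[
o(\sigma,r,\theta)=S_\sigma+(r\tau+\theta)B+\sigma D+r.
\]
In (\ref{eq:x}), give the symbol $\langle\sigma,r,\theta\rangle$ to the gates $o(\sigma,r,\theta)+p$ with $p\in J_r(h^\theta)$, and the symbol $\mathtt b$ to all other gates.

These indices are odd, because $o(\sigma,r,\theta)\equiv r\pmod2$. No gate receives two symbols, because different offsets are at least $B$ apart. The control gates with first index $\sigma$ lie strictly between $S_\sigma$ and $S_\sigma+(D\tau+1)B$. The symbol $\mathtt c$ does not occur in (\ref{eq:x}).

For $0\leq\sigma<D$ and $1\leq\ell\leq\Lambda$, let \emph{block} $(\sigma,\ell)$ consist of the digits initially in positions $S_\sigma-\ell B+1,\ldots,S_\sigma-\ell B+B$. The blocks are disjoint and move with their digits. After $T$ rounds, they all lie in $(3T,m]$.

\begin{proposition}\label{prop:write}
Suppose that $\bc$ stores a sequence in which every digit of every block is $1$. Then there are at least $(G/\mathrm e)^{D\Lambda}$ strings $w$ of length $2T$ such that the columns $\bc\cdot w$ store sequences that are pairwise different on the positions $(3T,m]$.
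\end{proposition}
\begin{proof}
Assign a shape index $\theta_{\sigma,\ell}$ to each block so that, for each $\sigma$, the numbers $\ell+\theta_{\sigma,\ell}$ are distinct. Number the rounds $0,\ldots,T-1$. At the start of round
\[
R=(\ell+r\tau+\theta_{\sigma,\ell})B+\sigma D+r<T,
\]
digit $p$ of block $(\sigma,\ell)$ is in position $o(\sigma,r,\theta_{\sigma,\ell})+p$. Use the symbol $\langle\sigma,r,\theta_{\sigma,\ell}\rangle$ in that round. This applies stroke $r$ of the assigned shape to the block, and makes no other transfer.

No round is requested twice: $R\bmod B$ determines $\sigma$ and $r$, and then $R$ determines $\ell+\theta_{\sigma,\ell}$, and hence $\ell$. Use the symbol $\mathtt c$, which fires no gate, in all remaining rounds. Each block receives its strokes in order, so Lemma~\ref{lem:register} applies in every round. The final content of the blocks determines the assignment.

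To count assignments, split $\{1,\ldots,\Lambda\}$ into intervals of length $G$. For each $\sigma$, choose a permutation $\psi_\sigma$ that maps each interval to itself, and set
\[
\theta_{\sigma,\ell}=\psi_\sigma(\ell)-\ell+G-1\in\{0,\ldots,2G-2\}.
\]
These are valid shape indices, and the numbers $\ell+\theta_{\sigma,\ell}$ are distinct for each $\sigma$. This yields $(G!)^{D\Lambda/G}\geq(G/\mathrm e)^{D\Lambda}$ different assignments.
\end{proof}

\subsection{Counting the resulting columns}
It remains to reach a suitable starting column and to choose the parameters.

\begin{theorem}\label{thm:lower}
There are numbers $\epsilon_k=\bigO(\log\log k/\sqrt{\log k})$ with the following property. For every sufficiently large $k$ and every $n\geq n_0(k)$, there are $x\in\Sigma_k^n$ and $j\leq n$ such that
\[
N_j(x)\geq3^{(2/3-\epsilon_k)n}\qquad\text{and}\qquad\widehat N(x)\geq3^{(2/3-\epsilon_k)n}.
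\]
\end{theorem}
\begin{proof}
Take the largest even $D$ with $D^23^{D^2}+3\leq k$, so that $D=\Theta(\sqrt{\log k})$. Take the largest multiple $\Lambda$ of $G$ for which
\[
j:=3m/2+2T=(3D+13)T/2\leq n.
\]
Let $x$ be the string of Section~\ref{sec:write}, extended to length $n$ with copies of $\mathtt b$. We have $\Lambda=2n/((3D+13)B)-\bigO_D(1)$. By (\ref{eq:tau}),
\[
D\Lambda\log_3(G/\mathrm e)\geq\left(\frac23-\bigO\left(\frac{\log D}{D}\right)\right)n-\bigO_D(1).
\]
It therefore suffices to produce $(G/\mathrm e)^{D\Lambda}$ columns of each kind.

\emph{Distance columns.}
For $y=\mathtt c^{3m/2}$, the entries $\bd_y[i]$ with $i\leq3m/2$ all equal $3m/2$. Thus $\bd_y$ stores $(1,\ldots,1)$. The strings $w$ of Proposition~\ref{prop:write} give distinct columns $\bd_{yw}$, and $|yw|=j$.

\emph{Matching columns.}
Let $\nu_q$ be the number of control symbols in the first $q$ triples of $x$, and let $\nu=\nu_{m/2}$. Note that $\nu_0=\nu_1=0$ and $\nu=\bigO_D(1)$. Put $y_0=(\mathtt{aba})^{m/2}$. For $1\leq q\leq m/2$, we claim that
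\begin{equation}\label{eq:prep}
\bmm_{y_0}[3q]=\nu_q,\qquad \bmm_{y_0}[i]\geq\nu_q\quad\text{for }i\geq3q-2.
\end{equation}
Each control symbol in $x[1..i]$ needs an edit of its own. This gives the inequality for $i\geq3q-1$, and for $i=3q$ substituting these symbols is enough. For $i=3q-2$ and $q\geq2$, the prefix contains at least $\nu_q-1$ control symbols. It ends in $\mathtt{aa}$ while $y_0$ ends in $\mathtt{ba}$, so one more edit is needed. For $q=1$ the inequality is trivial.

Let $y=y_0\mathtt{ccc}$. By (\ref{eq:paths}), (\ref{eq:split}), and (\ref{eq:prep}), for $3\leq i\leq3m/2$,
\[
\bmm_y[i]=3+\min_{i-3\leq h\leq i}\bmm_{y_0}[h]=3+\nu_{\lfloor(i-1)/3\rfloor}.
\]
Obtain $\bc$ from $\bmm_y$ by setting the entries with index $0,1,2$ to $3$. Then $\bc$ stores the sequence with a $0$ two places to the right of each control gate, and $1$ elsewhere. None of these zeros lies in a block, so Proposition~\ref{prop:write} applies to $\bc$.

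Let $w$ be one of the strings it provides, and let $9T/2\leq i\leq3m/2$. Equations (\ref{eq:paths}) and (\ref{eq:split}) express $(\bc\cdot w)[i]$ and $\bmm_{yw}[i]$ as minima that share all terms with $h\geq3$. The shared term $h=i$ is at most $3+\nu+2T$. Every term that is not shared, including $\bmm_w[i]$, is at least $i-2-2T\geq5T/2-2$, by comparing lengths. For large $n$, the two minima are therefore equal. The stored digits in positions $(3T,m]$ depend only on these entries, so the columns $\bmm_{yw}$ are distinct.
\end{proof}

Since $\epsilon_k\to0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the maxima of $N(x)$ and of $\widehat N(x)$, over all alphabets and all strings of length $n$, are both $3^{2n/3+o(n)}$.

\section{Complexity of algorithms based on columns}\label{sec:appl}
In this section, we translate the two theorems into bounds on running time and on the number of states of an automaton.

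\subsection{The coalesced dynamic programming algorithm}
For $j=0,\ldots,n$, the CDP algorithm \cite[Section 5]{BS22} stores the $N_j(x)$ distinct distance columns in a trie, together with their multiplicities. It passes from $j$ to $j+1$ by reading each of the $k$ symbols from each stored column and inserting the result. This takes $\bigO(n)$ operations per column and symbol.

\begin{proposition}
For every fixed $k$ and every $x\in\Sigma_k^n$, the CDP algorithm computes $\ecc(x)$ in time and space at most $3^{2n/3}\exp(\bigO(n^{2/3}\log n))$. It computes $e_k(n)$ in time at most $(3^{2/3}k)^{n+o(n)}$.

Conversely, for every $\lambda\in(1,3^{2/3})$ there is a fixed $k$ such that, for all large $n$, the algorithm needs time and space at least $\lambda^n$ on some $x\in\Sigma_k^n$.
\end{proposition}
\begin{proof}
Let $K=\max_{j\leq n}N_j(x)$. The algorithm performs $\bigO(n^2kK)$ operations on integers of $\bigO(n\log k)$ bits, and at some point it holds at least $K$ records. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. To obtain $e_k(n)$, average over the $k^n$ choices of $x$.
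\end{proof}

For the four-letter alphabet of DNA, the base in the time bound for $e_4(n)$ drops from $12$ to less than $8.33$. For $k=2$, the trivial estimate $N_j(x)\leq2^j$ remains better than ours.

\subsection{Minimal automata}
When the input length is unrestricted, no other choice of states improves on columns. We consider deterministic automata that read $y$ and whose output is a function of the state reached.

\begin{proposition}
The smallest automaton with output $d_E(x,y)-|y|$ has $N(x)$ states. The smallest automaton with output $\bmm_y[n]$, the cost of the best occurrence of $x$ at the end of $y$, has $\widehat N(x)$ states. In the worst case over alphabets and strings $x$ of length $n$, both numbers are $3^{2n/3+o(n)}$.
\end{proposition}
\begin{proof}
The profiles can serve as states, since a profile determines the output and its own update. Conversely, by (\ref{eq:paths}), every column satisfies
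\[
(\bc\cdot x[i+1..n])[n]=\min_h\bigl(\bc[h]+|h-i|\bigr)=\bc[i].
\]
After $y$, the continuation $x[i+1..n]$ therefore makes the first automaton output $\bd_y[i]-|y|-(n-i)$. It makes the second output $\bmm_y[i]$, by (\ref{eq:split}) and $\bmm_{x[i+1..n]}[n]\geq i\geq\bmm_y[i]$. In each case, the state reached after $y$ determines the profile.
\end{proof}

\section{Conclusions and further questions}\label{sec:concl}
We have shown that the worst-case number of edit distance columns grows with base $3^{2/3}$, both for the distance and for approximate matching, and that fixed alphabets approach this base as their size increases.

The exact base for a given alphabet remains open. Our construction needs many symbols and says nothing about $k=2$ or $k=4$. It would also be interesting to know whether the factor $\exp(\bigO(n^{2/3}\log n))$ in Theorem~\ref{thm:upper} can be replaced by a polynomial.

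The time that the CDP algorithm takes to compute $e_k(n)$ depends on the average of $N_j(x)$ over $x$. The strings of Section~\ref{sec:lower} are nearly periodic, and the average may well have a smaller base.

Finally, our lower bound is not a lower bound for every method of computing $\ecc(x)$. Since only continuations of length $n-j$ matter after $j$ symbols, some distinct columns can be merged without changing the result. Whether this lowers the worst-case base below $3^{2/3}$ is a natural next question.

\end{document}
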